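# Sharp Prediction Guarantees for Maximum Likelihood in Logistic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many logistic bandit algorithms refit a regularized logistic regression at every round. We ask how well this estimator predicts the reward of the next arm, when arms are selected by an arbitrary adaptive rule. Known bounds on its cumulative prediction error involve the constant $\kappa$, which is exponential in the norm $S$ of the unknown parameter. We show that $\kappa$ can be removed altogether, including from lower-order terms. Under a polylogarithmic regularization $\lambda$, the cumulative Kullback–Leibler error is at most $(1+o(1))(\frac d2\log T+\frac\lambda2S^2)$. This matches the classical guarantee of the Bayesian mixture, and both constants are sharp. The result has a dimension-free form and covers softmax models with any number of outcomes. The proof controls the whole path of the estimator, through a tail inequality for moving comparators and a dyadic maximal argument.

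## Introduction

In the logistic bandit, an arm $x$ yields a Bernoulli reward with mean $\mu(x^\top\theta_*)$, where $\mu$ is the sigmoid. The first regret bounds for this model (Filippi et al., 2010) were proportional to $\kappa=\sup_{x,\theta}1/\dot\mu(x^\top\theta)$, which can be of order $e^S$. Faury et al. (2020) moved $\kappa$ to an additive term by measuring uncertainty with the Hessian $\mathbf H_t(\theta)$ of the log-loss. Later work sharpened the leading term and the confidence sets (Abeille et al., 2021; Lee et al., 2024).

**Prediction along the trajectory.** The analysis of Faury et al. (2020) is built on the prediction error
$$\Delta^{\rm pred}(x,\theta)=|\mu(x^\top\theta_*)-\mu(x^\top\theta)|.$$
To sum it over time, they project the maximum likelihood estimator (MLE) $\hat\theta_t$ onto a set $\mathcal W_t$ that gains one constraint per round. The resulting bound still contains $\kappa$. This leads to a question about the estimator itself, separate from exploration. *If $\hat\theta_t$ is left unmodified, does its cumulative prediction error depend on $\kappa$ at all?*

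**Limitations.** For least squares, the cumulative error is governed by the log-determinant of the design (Wei, 1992). For independent samples from a one-parameter exponential family, the plug-in MLE asymptotically loses $\frac12\log T$ (Grünwald and de Rooij, 2005). For logistic regression with adaptive designs, the best guarantees that we know of for the MLE are of order $\kappa d\log T$ (Emmenegger et al., 2023).

The usual way to avoid $\kappa$ is *improper* prediction, in which the learner does not commit to a parameter before seeing the arm (Kakade and Ng, 2004; Foster et al., 2018; Jézéquel et al., 2020). For arbitrary rewards this is necessary, since no proper learner has regret $\mathrm{poly}(d,S)\log T$ (Hazan et al., 2014). That lower bound does not cover rewards drawn from the model.

**Contributions.** We answer the question in the negative. **1)** For every $\lambda\ge1$, the cumulative error of the MLE is polynomial in $d$, $S$, $\lambda$ and $\log T$. For polylogarithmic $\lambda$, it matches the Bayesian guarantee with sharp leading constants (Theorem 3). **2)** The elliptical potential lemma remains valid when the Hessian is re-evaluated at the current estimate in every round, with no projection (Theorem 2). **3)** Our main tool is a tail inequality in which the comparator may change arbitrarily often, with no cost for the number of changes (Theorem 1).

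## 1. Preliminaries

**Notations.** We write $\|x\|$ for the Euclidean norm and $\|x\|_{\mathbf M}^2=x^\top\mathbf Mx$. The letter $C$ denotes a universal constant, which may change between occurrences. We use the functions
$$\rho(z)=e^{-|z|}-1+|z|,\qquad \psi(z)=\min(z^2,1).$$

### 1.1. Setting

Our proofs apply to softmax models, so we work at that level of generality. Let $(\mathcal F_t)_{t\ge1}$ be a filtration. At round $t$, a finite outcome set $\mathcal Y_t$ and a feature map $\phi_t:\mathcal Y_t\to\mathbb R^d$ are chosen in an arbitrary $\mathcal F_t$-measurable way. Let $p_{t,\theta}(y)\propto\exp(\theta^\top\phi_t(y))$.

**Assumption 1 (Features).** For all $t$ and $y,y'\in\mathcal Y_t$, $\|\phi_t(y)-\phi_t(y')\|\le1$.

**Assumption 2 (Model).** The outcome $r_{t+1}$ is $\mathcal F_{t+1}$-measurable and has conditional law $p_{t,\theta_*}$ given $\mathcal F_t$, for a fixed $\theta_*\in\mathbb R^d$.

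We set $S=\|\theta_*\|$. The logistic model is the case $\mathcal Y_t=\{0,1\}$ and $\phi_t(y)=yx_t$, where $x_t$ is the arm played.

Let $\bar\phi_t(\theta)$ and $\boldsymbol\Sigma_t(\theta)$ be the mean and covariance of $\phi_t$ under $p_{t,\theta}$. Put $\varepsilon_{t+1}=\phi_t(r_{t+1})-\bar\phi_t(\theta_*)$ and
$$K_t(u)=\log\mathbb E\big[e^{u^\top\varepsilon_{t+1}}\,\big|\,\mathcal F_t\big]=\mathrm{KL}(p_{t,\theta_*}\,\|\,p_{t,\theta_*+u}).$$

### 1.2. Maximum likelihood estimate

Throughout, $\lambda\ge1$. With $\ell_t(\theta)=-\log p_{t,\theta}(r_{t+1})$, define
$$L_t(\theta)=\sum_{s<t}\ell_s(\theta)+\frac\lambda2\|\theta\|^2,\qquad \hat\theta_t=\arg\min_{\theta\in\mathbb R^d}L_t(\theta),\qquad e_t=\hat\theta_t-\theta_*.$$
The Hessian of $L_t$ is $\mathbf H_t(\theta)=\lambda\mathbf I_d+\sum_{s<t}\boldsymbol\Sigma_s(\theta)$. We study the cumulative error
$$\mathcal E_T=\sum_{t=1}^TK_t(e_t)=\sum_{t=1}^T\mathrm{KL}(p_{t,\theta_*}\,\|\,p_{t,\hat\theta_t}).$$
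In the logistic case, Pinsker's inequality gives $\sum_{t\le T}\Delta^{\rm pred}(x_t,\hat\theta_t)^2\le\mathcal E_T/2$.

For a confidence level $\delta\in(0,1)$, our bounds involve
$$\Gamma_T=\log\det\big(\mathbf H_{T+1}(\theta_*)/\lambda\big),\qquad\beta=\log(e/\delta),\qquad B_T=\Gamma_T+\lambda S^2+\beta .$$
The dimension enters only through $\Gamma_T\le d\log(1+T/(d\lambda))$.

### 1.3. Reminders on curvature

Let $\mathcal P_s$ be the set of unordered pairs of distinct outcomes of round $s$. Pairs from different rounds are regarded as distinct. For $i=\{y,y'\}\in\mathcal P_s$, put
$$x_i=\phi_s(y)-\phi_s(y'),\qquad v_i(\theta)=p_{s,\theta}(y)\,p_{s,\theta}(y'),$$
where the sign of $x_i$ is arbitrary. Then
$$\boldsymbol\Sigma_s(\theta)=\sum_{i\in\mathcal P_s}v_i(\theta)x_ix_i^\top.$$
We call $v_i=v_i(\theta_*)$ the *weight* of the pair, and $f_i(\theta)=\log(v_i(\theta)/v_i)$ its *distortion* at $\theta$. In the logistic case, round $s$ has a single pair, with direction $x_s$ and weight $\dot\mu(x_s^\top\theta_*)$.

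## 2. Challenges and contributions

| Predictor | Cumulative error | Note |
|---|---|---|
| Projected MLE (Faury et al., 2020) | $O(\kappa d^2\log^2T)$ | squared error |
| Constrained MLE (Emmenegger et al., 2023) | $O(\kappa d\log T)$ | log-loss |
| AIOLI (Jézéquel et al., 2020) | $O(Sd\log(ST))$ | improper, arbitrary rewards |
| Bayesian mixture (Kakade and Ng, 2004) | $\frac d2\log(1+\frac T{4d\lambda})+\frac\lambda2S^2$ | improper, arbitrary rewards |
| **MLE (this paper)** | $(1+\alpha)(\frac12\Gamma_T+\frac\lambda2S^2)$ | any fixed $\alpha>0$, polylogarithmic $\lambda$ |

*Table 1. Guarantees for the logistic model under adaptive designs. Deviation terms are omitted. The first two rows also omit polynomial factors in $S$.*

**A moving metric.** The standard analysis of follow-the-leader bounds $\mathcal E_T$ in terms of the potential
$$\Phi_T=\sum_{t=1}^T\operatorname{tr}\big(\mathbf H_t(\hat\theta_t)^{-1}\boldsymbol\Sigma_t(\theta_*)\big).$$
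The elliptical potential lemma needs an increasing sequence of matrices, and $\mathbf H_t(\hat\theta_t)$ is not one. When the estimate moves, an old arm can slide onto a flat part of the sigmoid and lose almost all of its curvature.

The set $\mathcal W_t$ was introduced to limit this loss. Online Newton methods avoid it by freezing the weight of each observation (Faury et al., 2022), which changes the estimator. A similar obstacle was identified in portfolio selection by van Erven et al. (2020).

**Confidence sets vs trajectories.** Let $\Theta$ be the ball of radius $S$. The sets used by Faury et al. (2020) are
$$\mathcal C_t=\big\{\theta\in\Theta:\|\nabla L_t(\theta)\|_{\mathbf H_t(\theta)^{-1}}\le\gamma_t\big\},$$
$$\mathcal W_t=\Big\{\theta\in\Theta:|x_s^\top\theta|\le\max_{\theta'\in\mathcal C_s}|x_s^\top\theta'|\text{ for all }s<t\Big\},$$
for a radius $\gamma_t\ge\sqrt\lambda(S+\frac12)$. Membership in these sets does not imply good predictions.

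**Proposition 1.** *Let $S\ge6$, $d\ge12S+1$ and $T=\lfloor e^{S/3}/4\rfloor$, so that $T\ge\kappa^{1/3}/13$. There are a parameter $\theta_*$ of norm $S$ and deterministic sequences $(x_t)$, $(\theta_t)$ such that, with probability at least $3/4$, for all $t\le T$,*
$$\theta_t\in\mathcal C_t\cap\mathcal W_t\quad\text{and}\quad\Delta^{\rm pred}(x_t,\theta_t)\ge1/4 .$$

The construction uses nearly orthogonal vectors, as do the lower bounds of Dong et al. (2019) and Bakhtiari et al. (2025). The general gap between in-sample and online error is studied by Foster et al. (2024). The parameters in Proposition 1 jump at every round. Our strategy is to show that the MLE cannot behave in this way.

**Outline.** Section 3 contains the prediction guarantees, and Section 4 applies them to bandits. Complete proofs are in the appendix.

## 3. Sharp prediction guarantees

### 3.1. A tail inequality for moving comparators

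Let $1=\tau_0<\tau_1<\cdots$ be stopping times, possibly infinite from some index on. At horizon $T$, they split the rounds into *blocks*
$$[a,b)=[\tau_k,\min(\tau_{k+1},T+1)),\qquad\tau_k\le T.$$

A sequence of *active sets* is an adapted sequence with $\mathcal A_1=\emptyset$ and $\mathcal A_{t+1}\subseteq\mathcal A_t\cup\mathcal P_t$. Thus a pair can be discarded at any time, but it never returns. Let $M_T$ be the total weight of the pairs from rounds $1,\dots,T$ that are not in $\mathcal A_{T+1}$. Define
$$Q_t(u)=\sum_{i\in\mathcal A_t}v_i\,\rho(x_i^\top u)+\lambda\|u\|^2 .$$

**Theorem 1.** *Fix stopping times and active sets as above, and an adapted process $(u_t)$ in $\mathbb R^d$. With probability at least $1-\delta$, for all $T\ge1$,*
$$\sum_{[a,b)}\bigg\{\sum_{s=a}^{b-1}\Big(u_b^\top\varepsilon_{s+1}-2K_s(u_b/2)\Big)-\frac18Q_a(u_b-u_a)\bigg\}\le C\Big(\Gamma_T+\frac{M_T}\lambda\Big)+4\log\frac1\delta .$$

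*Sketch of proof.* We restart a mixture martingale in each block. Its mixing law is log-concave, and is shaped by the pairs active at the start of the block. The normalizing constants of these laws telescope, up to the discarded weight. See Appendix A.

**Comparison to prior work.** The comparator $u_b$ is chosen after its block has been observed. With one block, Theorem 1 is a variance-sensitive bound of the kind proved by Faury et al. (2020), and in dimension-free form by Akhavan et al. (2025) and Janz (2026). Applying such a bound to each block separately would cost one log-determinant per block. Here a single log-determinant pays for all blocks.

The method of mixtures follows de la Peña et al. (2004) and Abbasi-Yadkori et al. (2011). Its variational form was used for generalized linear models by Lee et al. (2024). The non-Gaussian mixing law matters here: its translation cost $\rho$ grows only linearly, like the log-loss itself.

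### 3.2. The elliptical potential along the path of the MLE

Fix a tolerance $\alpha\in(0,1/4]$. For the analysis only, discard a pair as soon as the MLE distorts it by more than $\alpha$:
$$\mathcal A_t=\bigcup_{s<t}\big\{i\in\mathcal P_s:\ |f_i(\hat\theta_{t'})|\le\alpha\text{ for all }s<t'\le t\big\}.\tag{1}$$
Measure the movement of the MLE along a partition by
$$V_T=\sum_{[a,b)}\bigg\{\frac12D_{a,b}+\sum_{s=a}^{b-1}\big(K_s(e_b)-2K_s(e_b/2)\big)\bigg\},\qquad D_{a,b}=L_a(\hat\theta_b)-L_a(\hat\theta_a).$$
The first term measures how much the fit to old observations changes during a block. The second measures the final error on the observations of the block. Both are nonnegative.

**Lemma 1.** *Fix any stopping times, and use the active sets (1). With probability at least $1-\delta$, for all $T$,*
$$V_T\le C(B_T+M_T/\lambda).$$

Thus the estimator moves little unless much curvature is discarded. Conversely, little curvature is discarded unless the estimator moves a lot. These two statements can be combined under the condition
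$$\lambda\ge C_0\,\alpha^{-3}\log^2(N_T/\alpha),\qquad N_T=\min\{T,\ \Gamma_T+S^2+\beta\},\tag{2}$$
where $C_0$ is a sufficiently large universal constant.

**Theorem 2.** *Let $\alpha\in(0,1/4]$. With probability at least $1-\delta$, the following hold for all $T\ge1$.*

1. $\Phi_T\le C(1+B_T/\lambda)\,\Gamma_T$.
2. *If (2) holds, then $\Phi_T\le\Gamma_T+\alpha B_T+C$.*

*Sketch of proof.* At any one time, the strongly distorted pairs have total weight $O(B_T)$. This gives the first claim.

For the second claim, we bound the weight of the pairs that are *ever* distorted. Place a checkpoint each time the MLE has moved by $\alpha/16$, and apply Lemma 1 to the dyadic partitions of the checkpoints. With $J$ levels, the Rademacher–Menshov argument from the theory of orthogonal series (Kashin and Saakyan, 1989) gives, up to minor terms,
$$M_T\lesssim J^2\alpha^{-2}(B_T+M_T/\lambda).$$
Condition (2) absorbs the last term. The remaining pairs satisfy the usual elliptical potential lemma. See Appendix B.

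### 3.3. Cumulative prediction error

**Theorem 3.** *Let $\alpha\in(0,1/4]$. With probability at least $1-\delta$, the following hold for all $T\ge1$.*

1. $\mathcal E_T\le C\big(\lambda S^2+(1+B_T/\lambda)\Gamma_T+\beta^2\big)$.
2. *If (2) holds, then*
$$\mathcal E_T\le\frac{1+\alpha}2\Big(\log\det\frac{\mathbf H_{T+1}(\theta_*)}\lambda+\lambda\|\theta_*\|^2\Big)+\frac C\alpha\log^2\frac e\delta .$$

*Moreover, if $\lambda\ge C_0\alpha^{-3}\log^2(T/\alpha)$, then*
$$\mathbb E\,\mathcal E_T\le\frac{1+\alpha}2\big(\mathbb E\,\Gamma_T+\lambda S^2\big)+\frac C\alpha .$$

Neither $\kappa$ nor the number of outcomes appears. The choice $\lambda=C\log^2(2T)$ requires no knowledge of $S$ or $d$, and gives
$$\mathbb E\,\mathcal E_T=O(d\log T+S^2\log^2T).$$
For fixed $d$, $S$ and $\delta$, the choice $\lambda=(\log\log T)^3$ gives $\mathcal E_T\le(1+o(1))\frac d2\log T$ with probability at least $1-\delta$, uniformly over adaptive designs. This is the optimal redundancy of a regular $d$-parameter model (Rissanen, 1986).

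The next result shows that neither factor $\frac12$ can be reduced.

**Proposition 2.** *For every $d$, $\lambda$, $\theta_*$ and $h>0$, there is a sequence of deterministic logistic designs with horizons $T\to\infty$ such that $\Gamma_T\to d\log(1+h/\lambda)$ and*
$$\liminf\mathbb E\,\mathcal E_T\ge\frac12\Big(d\log\Big(1+\frac h\lambda\Big)-d+\frac h{\lambda+h}\lambda S^2\Big).$$

## 4. Algorithms and regret bounds

This section concerns the logistic model.

### 4.1. Summing the local bonus

Lemma 4 of Faury et al. (2020) bounds the sum of their first-order exploration bonuses. It requires the projection onto $\mathcal W_t$ and has an additive term proportional to $\kappa$. Both can be removed, at a polynomial cost in $S$.

**Corollary 1.** *With probability at least $1-\delta$, for every $T$ satisfying (2) with $\alpha=1/4$,*
$$\sum_{t=1}^T\dot\mu(x_t^\top\hat\theta_t)\,\|x_t\|_{\mathbf H_t(\hat\theta_t)^{-1}}\le C\sqrt{T(\Gamma_T+\lambda S^2+\beta^2)} .$$

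### 4.2. Exploration with the unmodified MLE

Suppose that an adaptive adversary presents sets $\mathcal X_t$ of at most $m$ arms in the unit ball. The pseudo-regret is
$$R_T=\sum_{t\le T}\Big(\max_{x\in\mathcal X_t}\mu(x^\top\theta_*)-\mu(x_t^\top\theta_*)\Big).$$
We combine the MLE with inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

> **Algorithm 1.** Input: $\lambda$ and $\gamma>0$. At each round $t$:
>
> 1. Compute $\hat\theta_t$, observe $\mathcal X_t$, and pick $\hat x\in\arg\max_{x\in\mathcal X_t}x^\top\hat\theta_t$.
> 2. Play each $x\ne\hat x$ with probability $\big(|\mathcal X_t|+\gamma[\mu(\hat x^\top\hat\theta_t)-\mu(x^\top\hat\theta_t)]\big)^{-1}$, and $\hat x$ otherwise.
> 3. Observe the reward.

**Corollary 2.** *Let $\bar S\ge S$ be known. Put $\lambda=C\log^2(2T)$, $U=d\log(2T)+\lambda\bar S^2$ and $\gamma=\sqrt{mT/U}$. Then Algorithm 1 satisfies*
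$$\mathbb E R_T\le C\sqrt{mTU}=\tilde O\Big(\sqrt{m(d+\bar S^2)T}\Big).$$

Regret bounds of this type were already available with improper regression oracles. Corollary 2 shows that ordinary ridge logistic regression is enough, even with adversarial contexts.

## 5. Discussion

When the model is correct, $\kappa$ plays no role in the cumulative prediction error of the MLE. Exploration over large arm sets can still be hard (Dong et al., 2019), because finding a good arm requires information about arms that have not been played.

**Constant regularization.** For $\lambda=1$, Theorem 3 is free of $\kappa$ but quadratic in $\Gamma_T$. We do not know whether a linear bound holds in this case. We have also made no attempt to optimize the universal constants.

**Comparison with mixtures.** Bayesian mixtures keep two advantages. They tolerate arbitrary rewards, and they can use $\lambda<1$, which is preferable when $S^2$ is much larger than $d$. By the lower bound of Hazan et al. (2014), the first advantage cannot be transferred to a proper estimator.

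## Organization of the appendix

- Appendix A proves Theorem 1.
- Appendix B proves Lemma 1 and Theorems 2 and 3.
- Appendix C proves the corollaries and the two lower bounds.
- Appendix D collects the elementary inequalities used throughout.

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$. When intersecting a bounded number of events, we divide $\delta$ by that number. This only changes universal constants.

## Appendix A. Proof of Theorem 1

Let $\nu=\mathcal N(0,\lambda^{-1}\mathbf I_d)$. For a finite set $\mathcal A$ of pairs, define
$$F_{\mathcal A}(\zeta)=\frac18\sum_{i\in\mathcal A}v_i\rho(x_i^\top\zeta),\qquad\Psi(\mathcal A)=-\log\int e^{-F_{\mathcal A}}d\nu,\qquad d\pi_{\mathcal A}=e^{\Psi(\mathcal A)-F_{\mathcal A}}d\nu .$$
The probability measure $\pi_{\mathcal A}$ is symmetric, and $\Psi(\emptyset)=0$.

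**Lemma 2.** *There is a universal constant $c_0$ such that, for $\|x\|\le1$ and $\zeta\sim\pi_{\mathcal A}$,*
$$\mathbb E(x^\top\zeta)^2\le1/\lambda,\qquad\mathbb E[\cosh(2x^\top\zeta)-1]\le c_0\,\mathbb E\rho(x^\top\zeta).$$

*Proof.* Assume $x\ne0$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence the density of $x^\top\zeta$ is $e^{-\lambda z^2/(2\|x\|^2)}$ times an even log-concave function. Since $\|x\|\le1\le\lambda$, this density can be written both as $h_1(z)e^{-\lambda z^2/2}$ and as $h_2(z)e^{-z^2/2}$, where $h_1$ and $h_2$ are nonincreasing functions of $|z|$.

A nondecreasing and a nonincreasing function of $|z|$ have nonpositive covariance under any law. Applying this to $z^2$ and $h_1$ under $\mathcal N(0,1/\lambda)$ gives the first claim.

By Lemma 6, the ratio $(\cosh2z-1)/\rho(z)$ is nondecreasing in $|z|$. Apply the same covariance inequality to this ratio and $h_2$, under the law proportional to $\rho(z)e^{-z^2/2}dz$. This gives the second claim with $c_0=\mathbb E[\cosh2G-1]/\mathbb E\rho(G)$, where $G\sim\mathcal N(0,1)$. ∎

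**Lemma 3.** *Let $\mathcal A\subseteq\mathcal A'$ and $\Delta\Psi=\Psi(\mathcal A')-\Psi(\mathcal A)$. Then*
$$\int F_{\mathcal A'\setminus\mathcal A}\,d\pi_{\mathcal A'}\le\Delta\Psi\le\frac1{16\lambda}\sum_{i\in\mathcal A'\setminus\mathcal A}v_i.\tag{3}$$
*Moreover, for $\zeta\sim\pi_{\mathcal A'}$ and $w\in\mathbb R^d$,*
$$\mathrm{KL}\big(\mathrm{Law}(\zeta+w)\,\|\,\pi_{\mathcal A}\big)\le\Delta\Psi+F_{\mathcal A}(w)+\frac\lambda2\|w\|^2.\tag{4}$$

*Proof.* We have
$$\Delta\Psi=\log\int e^{F_{\mathcal A'\setminus\mathcal A}}d\pi_{\mathcal A'}=-\log\int e^{-F_{\mathcal A'\setminus\mathcal A}}d\pi_{\mathcal A}.$$
Jensen's inequality gives the left side of (3), as well as $\Delta\Psi\le\int F_{\mathcal A'\setminus\mathcal A}\,d\pi_{\mathcal A}$. The right side then follows from $\rho(z)\le z^2/2$ and Lemma 2.

Since $\mathbb E\zeta=0$, the divergence in (4) equals
$$\Delta\Psi+\mathbb E[F_{\mathcal A}(\zeta+w)-F_{\mathcal A'}(\zeta)]+\frac\lambda2\|w\|^2.$$
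Now $F_{\mathcal A'}\ge F_{\mathcal A}$. By the symmetry of $\zeta$ and (13), $\mathbb E[F_{\mathcal A}(\zeta+w)-F_{\mathcal A}(\zeta)]\le F_{\mathcal A}(w)$. ∎

**The martingale.** Let $P_a$ be the translate of $\pi_{\mathcal A_a}$ by $u_a/4$. It is $\mathcal F_a$-measurable. Put
$$W_{a,b}=\int\exp\Big(\sum_{s=a}^{b-1}\big(\xi^\top\varepsilon_{s+1}-K_s(\xi)\big)\Big)dP_a(\xi).$$
Let $W_1=1$, and let $W_{T+1}$ be the product of the $W_{a,b}$ over the blocks at horizon $T$.

The start $a$ of the block containing round $t$ is $\mathcal F_t$-measurable, and $W_{t+1}/W_t=W_{a,t+1}/W_{a,t}$. By the definition of $K_t$ and Tonelli's theorem, this ratio has conditional mean one. Hence, with probability at least $1-\delta$,
$$\sum_{[a,b)}\log W_{a,b}\le\log(1/\delta)\quad\text{for all }T.\tag{5}$$

**One block.** The rest of the proof is pathwise. Fix a block, and put
$$\mathcal A'=\mathcal A_a\cup\mathcal P_a\cup\dots\cup\mathcal P_{b-1},\qquad\Delta\Psi=\Psi(\mathcal A')-\Psi(\mathcal A_a).$$
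Let $\zeta\sim\pi_{\mathcal A'}$. By convexity,
$$K_s(u_b/4+\zeta)\le\tfrac12K_s(u_b/2)+\tfrac12K_s(2\zeta).$$
Lemma 7(c), Lemma 2 and (3) give
$$\sum_{s=a}^{b-1}\tfrac12\mathbb E_\zeta K_s(2\zeta)\le c_0\sum_{i\in\mathcal A'\setminus\mathcal A_a}v_i\,\mathbb E_\zeta\rho(x_i^\top\zeta)\le8c_0\,\Delta\Psi .$$

We apply the variational inequality $\log\int e^gdP\ge\int g\,dP'-\mathrm{KL}(P'\|P)$ with $P=P_a$ and $P'=\mathrm{Law}(u_b/4+\zeta)$. The divergence is bounded by (4) with $w=(u_b-u_a)/4$. Since $\rho$ is convex and $\rho(0)=0$,
$$4\Big(F_{\mathcal A_a}(w)+\frac\lambda2\|w\|^2\Big)\le\frac18Q_a(u_b-u_a).$$
Therefore
$$4\log W_{a,b}\ge\sum_{s=a}^{b-1}\big(u_b^\top\varepsilon_{s+1}-2K_s(u_b/2)\big)-\frac18Q_a(u_b-u_a)-(32c_0+4)\Delta\Psi .\tag{6}$$

**Summing over blocks.** Since $\mathcal A_b\subseteq\mathcal A'$, (3) gives
$$\Delta\Psi\le\Psi(\mathcal A_b)-\Psi(\mathcal A_a)+\frac1{16\lambda}\sum_{i\in\mathcal A'\setminus\mathcal A_b}v_i .$$
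Each pair is discarded at most once. The sum of $\Delta\Psi$ over the blocks is therefore at most $\Psi(\mathcal A_{T+1})+M_T/(16\lambda)$. Finally, $\rho(z)\le z^2/2$ and Gaussian integration give
$$\Psi(\mathcal A_{T+1})\le\frac12\log\det\Big(\mathbf I_d+\frac1{8\lambda}\sum_{i\in\mathcal A_{T+1}}v_ix_ix_i^\top\Big)\le\frac{\Gamma_T}2 .$$
Summing (6) and using (5) completes the proof. ∎

## Appendix B. Proofs of the prediction results

We use two basic facts. The first is the identity
$$\ell_s(\theta_*)-\ell_s(\theta_*+u)=u^\top\varepsilon_{s+1}-K_s(u).\tag{7}$$
For the second, note that $\nabla L_{t+1}(\hat\theta_t)=\bar\phi_t(\hat\theta_t)-\phi_t(r_{t+1})$ has norm at most $1$. Strong convexity then gives
$$\|\hat\theta_{t+1}-\hat\theta_t\|\le1/\lambda.\tag{8}$$

### B.1. Proof of Lemma 1

Since $\nabla L_a(\hat\theta_a)=0$, the quantity $D_{a,b}$ is a Bregman divergence:
$$D_{a,b}=\sum_{s<a}\mathrm{KL}(p_{s,\hat\theta_a}\|\,p_{s,\hat\theta_b})+\frac\lambda2\|e_b-e_a\|^2.\tag{9}$$
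For $i\in\mathcal A_a$, we have $v_i(\hat\theta_a)\ge e^{-\alpha}v_i\ge v_i/2$. Lemma 7(a) thus gives $D_{a,b}\ge\frac14Q_a(e_b-e_a)$.

Next,
$$L_b(\hat\theta_b)-L_a(\hat\theta_a)=D_{a,b}+\sum_{s=a}^{b-1}\ell_s(\hat\theta_b).$$
Sum this over the blocks. Using $L_1(\hat\theta_1)=0$, $L_{T+1}(\hat\theta_{T+1})\le L_{T+1}(\theta_*)$ and (7), we get
$$\sum_{[a,b)}D_{a,b}\le\frac\lambda2S^2+\sum_{[a,b)}\sum_{s=a}^{b-1}\big(e_b^\top\varepsilon_{s+1}-K_s(e_b)\big).$$
Apply Theorem 1 with $u_t=e_t$, and bound $\frac18Q_a(e_b-e_a)$ by $\frac12D_{a,b}$. After rearranging,
$$V_T\le\frac\lambda2S^2+C\Big(\Gamma_T+\frac{M_T}\lambda\Big)+4\log\frac1\delta .\qquad∎$$

**Lemma 4.** *With probability at least $1-\delta$, for all $T$ and all $t\le T+1$,*
$$\lambda\|e_t\|^2+\sum_{s<t}\sum_{i\in\mathcal P_s}v_i\,\psi(f_i(\hat\theta_t))\le CB_T .$$

*Proof.* The case $t=1$ is immediate. For $t>1$, repeat the preceding proof with $\tau_1=\infty$ and with no pair ever discarded. The discarded weight is then zero, and the only block at horizon $t-1$ is $[1,t)$. The required inequality $D_{1,t}\ge\frac14Q_1(e_t-e_1)$ still holds, because $\mathcal A_1=\emptyset$ and $D_{1,t}=\frac\lambda2\|\hat\theta_t\|^2$. We obtain
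$$\frac\lambda4\|\hat\theta_t\|^2+\sum_{s<t}\big(K_s(e_t)-2K_s(e_t/2)\big)\le CB_{t-1}\le CB_T.$$
Conclude with Lemma 7(b) and $\|e_t\|^2\le2\|\hat\theta_t\|^2+2S^2$. ∎

### B.2. Proof of Theorem 2

**First claim.** By Lemma 4, the pairs from rounds $s<t$ with $f_i(\hat\theta_t)<-1$ have total weight at most $CB_T$. All other pairs satisfy $v_i\le3v_i(\hat\theta_t)$. Hence
$$\mathbf H_t(\theta_*)\preceq3\,\mathbf H_t(\hat\theta_t)+CB_T\mathbf I_d\preceq(3+CB_T/\lambda)\,\mathbf H_t(\hat\theta_t).$$
The claim follows from Lemma 8, applied to the matrices $\mathbf H_t(\theta_*)$.

**Second claim.** We may assume $\lambda\ge8/\alpha$, since otherwise (2) fails. Use the active sets (1), and define the checkpoints
$$t_0=1,\qquad t_{k+1}=\inf\{t>t_k:\|\hat\theta_t-\hat\theta_{t_k}\|\ge\alpha/16\}.$$
For $j\ge0$, let $V_T^{(j)}$ be the movement along the stopping times $(t_{k2^j})_{k\ge0}$. Apply Lemma 1 at level $j$ with confidence parameter $\delta2^{-j-1}$. With probability at least $1-\delta$,
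$$V^{(j)}_T\le C(B_T+j+M_T/\lambda)\quad\text{for all }j\text{ and }T.\tag{10}$$
We work on this event from now on.

*Step 1: distortions are visible at checkpoints.* Suppose that $T+1\le t_{2^J}$ for an integer $J\ge0$, and put $\bar t_k=\min(t_k,T+1)$. For $\bar t_{k-1}<t\le\bar t_k$, the definition of the checkpoints and (8) give
$$\|\hat\theta_t-\hat\theta_{\bar t_k}\|\le\alpha/8+1/\lambda\le\alpha/4.$$
By Lemma 7(d), the distortions at these two parameters differ by at most $\alpha/2$.

For $i\in\mathcal P_s$, define
$$g_k(i)=f_i(\hat\theta_{\bar t_k})\,\mathbf 1\{s<\bar t_k\},\qquad0\le k\le2^J.$$
Then $g_0(i)=0$. We have shown that
$$s<\bar t_k\ \text{ and }\ i\notin\mathcal A_{\bar t_k}\quad\Longrightarrow\quad|g_{k'}(i)|>\alpha/2\ \text{ for some }k'\le k.\tag{11}$$

*Step 2: dyadic decomposition.* Take a pair $i\in\mathcal P_s$ counted in $M_T$. By (11), there is a first index $k\le2^J$ with $|g_k(i)|>\alpha/2$. The binary expansion of $k$ splits $[0,k]$ into at most $J+1$ dyadic intervals, of distinct levels in $\{0,\dots,J\}$.

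The increments of $g_\cdot(i)$ over these intervals sum to $g_k(i)$. If one of them exceeds $1$ in absolute value, its $\psi$-value is $1$. Otherwise, Cauchy–Schwarz applies. In both cases, the $\psi$-values of the increments sum to at least $\alpha^2/(4(J+1))$.

Consider one of these intervals, and let $[a,b)$ be the corresponding block of rounds. There are three cases.

- If $s\ge b$, or if the block is empty, the increment is zero.
- If $a\le s<b$, the increment is $f_i(\hat\theta_b)$.
- If $s<a$, the increment is $f_i(\hat\theta_b)-f_i(\hat\theta_a)$. In this case $i\in\mathcal A_a$, by (11) and the minimality of $k$.

For any block, Lemma 7(b) bounds the total contribution of the second case:
$$\sum_{s=a}^{b-1}\sum_{i\in\mathcal P_s}v_i\,\psi(f_i(\hat\theta_b))\le14\sum_{s=a}^{b-1}\big(K_s(e_b)-2K_s(e_b/2)\big).$$
For the third case, $\psi\le3\rho$, Lemma 7(a) and (9) give
$$\sum_{i\in\mathcal A_a}v_i\,\psi\big(f_i(\hat\theta_b)-f_i(\hat\theta_a)\big)\le6e^\alpha D_{a,b}\le8D_{a,b}.$$
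Multiply the lower bound for pair $i$ by $v_i$, and sum over the discarded pairs. This yields
$$\frac{\alpha^2}{4(J+1)}M_T\le16\sum_{j=0}^JV_T^{(j)}.$$
By (10), $M_T\le C_1(J+1)^2\alpha^{-2}(B_T+J+M_T/\lambda)$ for a universal $C_1\ge1$. Consequently,
$$T+1\le t_{2^J}\ \text{ and }\ \lambda\ge2C_1(J+1)^2\alpha^{-3}\quad\Longrightarrow\quad M_T/\lambda\le\alpha(B_T+J).\tag{12}$$

*Step 3: there are few checkpoints.* Suppose that $\lambda\ge2C_1(J+1)^2\alpha^{-3}$ but $t_{2^J}<T+1$. Apply (10) and (12) at the horizon $T'=t_{2^J}-1$. By (9), each of the $2^J$ blocks of level zero contributes at least $\frac\lambda4(\alpha/16)^2$. Hence
$$2^J\,\frac\lambda4\Big(\frac\alpha{16}\Big)^2\le V^{(0)}_{T'}\le C(B_T+J).$$
Since $J\le\lambda$, $\lambda\ge1$ and $\beta\ge1$, this implies
$$2^J\le C_2\alpha^{-2}(\Gamma_T+S^2+\beta)$$
for a universal $C_2\ge1$. The inequality $t_{2^J}<T+1$ also implies $2^J<T$.

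Now let $T$ satisfy (2), and let $J$ be the smallest integer with $2^J>C_2\alpha^{-2}N_T$. Then $J+1\le C\log(N_T/\alpha)$, so the condition on $\lambda$ in (12) holds when $C_0$ is large enough. The two bounds on $2^J$ just obtained cannot both hold. Therefore $T+1\le t_{2^J}$. Since $N_T\le B_T$, (12) gives
$$M_T/\lambda\le\alpha B_T+C\alpha\log(N_T/\alpha)\le C(\alpha B_T+1).$$

*Step 4: the potential.* Write
$$\Phi_T=\sum_{t\le T}\sum_{i\in\mathcal P_t}v_i\|x_i\|^2_{\mathbf H_t(\hat\theta_t)^{-1}}.$$
The discarded pairs contribute at most $M_T/\lambda$. For the others, define the increasing matrices
$$\mathbf G_t=\lambda\mathbf I_d+\sum_{s<t}\ \sum_{i\in\mathcal P_s\cap\mathcal A_{T+1}}v_ix_ix_i^\top .$$
By (1), $\mathbf H_t(\hat\theta_t)\succeq e^{-\alpha}\mathbf G_t$ for $t\le T$. Also, $\mathbf G_{T+1}\preceq\mathbf H_{T+1}(\theta_*)$. Lemma 8 gives
$$\Phi_T\le e^\alpha(1+1/\lambda)\Gamma_T+M_T/\lambda\le\Gamma_T+C(\alpha B_T+1).$$
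Running the argument with $\alpha/C$ in place of $\alpha$, and enlarging $C_0$, proves the claim. ∎

### B.3. Proof of Theorem 3

**Lemma 5.** *Let $\eta\in(0,1]$ and $q=(1+\eta)e^{1/\lambda}$. With probability at least $1-\delta$, for all $T$,*
$$\Big(1-12\eta-\frac q{4\lambda}\Big)\mathcal E_T\le\frac\lambda2S^2+\frac q2\Phi_T+\frac C\eta\Big(\frac{B_T}\lambda+\beta^2\Big).$$

*Proof.* Let $Y_t=\|\nabla\ell_t(\hat\theta_t)\|^2_{\mathbf H_t(\hat\theta_t)^{-1}}$, which lies in $[0,1]$. By (8) and Lemma 7(d), the Hessian of $L_{t+1}$ is at least $e^{-1/\lambda}\mathbf H_t(\hat\theta_t)$ on the segment $[\hat\theta_t,\hat\theta_{t+1}]$. A Taylor expansion at $\hat\theta_t$ therefore gives
$$L_{t+1}(\hat\theta_{t+1})\ge L_t(\hat\theta_t)+\ell_t(\hat\theta_t)-\tfrac12e^{1/\lambda}Y_t .$$
Sum over $t$, compare with $L_{T+1}(\theta_*)$, and use (7):
$$\mathcal E_T\le\frac\lambda2S^2+\frac{e^{1/\lambda}}2\sum_{t\le T}Y_t+\sum_{t\le T}e_t^\top\varepsilon_{t+1}.$$

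*The first sum.* For $y\in[0,1]$, we have $e^{\eta y}\le1+\eta(1+\eta)y$. Ville's inequality gives, for all $T$,
$$\sum_{t\le T}Y_t\le(1+\eta)\sum_{t\le T}\mathbb E[Y_t|\mathcal F_t]+\beta/\eta.$$
By Assumption 1 and Pinsker's inequality, $\|\bar\phi_t(\hat\theta_t)-\bar\phi_t(\theta_*)\|^2\le K_t(e_t)/2$. The bias–variance decomposition then gives
$$\sum_{t\le T}\mathbb E[Y_t|\mathcal F_t]\le\Phi_T+\mathcal E_T/(2\lambda).$$

*The second sum.* Put $\eta_k=\eta2^{-k}$. Ville's inequality and a union bound give, for all $k\ge0$ and all $T$,
$$\sum_{t\le T}e_t^\top\varepsilon_{t+1}\le\frac1{\eta_k}\sum_{t\le T}K_t(\eta_ke_t)+\frac{k+\beta}{\eta_k}.$$
Take the smallest $k\ge0$ with $2^k\ge\max_{t\le T}\|e_t\|$. By Lemma 4, $4^k\le C(1+B_T/\lambda)$.

Let $\sigma_t^2=\sum_{i\in\mathcal P_t}v_i(x_i^\top e_t)^2$. Since $\|\eta_ke_t\|\le1$, Lemma 7(c) gives $K_t(\eta_ke_t)\le2\eta_k^2\sigma_t^2$. Lemmas 6 and 7(a) give $K_t(e_t)\ge\sigma_t^2/(6\cdot2^k)$. Hence
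$$K_t(\eta_ke_t)/\eta_k\le12\eta K_t(e_t).$$
Finally, $2^k(k+\beta)\le C(4^k+\beta^2)\le C(B_T/\lambda+\beta^2)$. Combining these estimates proves the lemma. ∎

For the first claim of Theorem 3, take $\eta=1/100$. The coefficient of $\mathcal E_T$ in Lemma 5 is then at least $1-0.12-1.01e/4>1/6$ for every $\lambda\ge1$. Insert the first bound of Theorem 2.

For the second claim, take $\eta=\alpha/100$. Condition (2) implies $1/\lambda\le\alpha^2$. The coefficient of $\mathcal E_T$ is then at least $1-\alpha$, and $q\le1+\alpha$. The second bound of Theorem 2 gives
$$\mathcal E_T\le\tfrac12(\Gamma_T+\lambda S^2)+C\alpha B_T+C\beta^2/\alpha .$$
Divide $\alpha$ by a universal constant and enlarge $C_0$ to obtain the stated form.

Finally, if $\lambda\ge C_0\alpha^{-3}\log^2(T/\alpha)$, then (2) holds for every $\delta$. Integrating the tail bound gives the statement in expectation. ∎

## Appendix C. Regret proofs and lower bounds

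### C.1. Proof of Corollary 1

For $p,p'\in[0,1]$,
$$\Big(\sqrt{p(1-p)}-\sqrt{p'(1-p')}\Big)^2\le2(\sqrt p-\sqrt{p'})^2+2(\sqrt{1-p}-\sqrt{1-p'})^2\le2\,\mathrm{KL}(p\|p').$$
Thus $\dot\mu(x_t^\top\hat\theta_t)\le2\dot\mu(x_t^\top\theta_*)+4K_t(e_t)$, and
$$\sum_{t\le T}\dot\mu(x_t^\top\hat\theta_t)\|x_t\|^2_{\mathbf H_t(\hat\theta_t)^{-1}}\le2\Phi_T+4\mathcal E_T/\lambda .$$
Conclude with Theorems 2 and 3, Cauchy–Schwarz, and $\dot\mu\le1/4$. ∎

### C.2. Proof of Corollary 2

Lemma 3 of Foster and Rakhlin (2020) states the following. For any predicted and true mean rewards in $[0,1]$ on at most $m$ arms, the expected one-step regret of inverse gap weighting is at most $2m/\gamma$ plus $\gamma/4$ times the expected squared prediction error at the sampled arm. Hence
$$\mathbb ER_T\le\frac{2mT}\gamma+\frac\gamma8\,\mathbb E\,\mathcal E_T.$$
Include the sampled arm $x_t$ in $\mathcal F_t$. Theorem 3 with $\alpha=1/4$ then gives $\mathbb E\,\mathcal E_T\le CU$. ∎

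### C.3. Proof of Proposition 1

Let $w_0$ be a unit vector. There exist unit vectors $w_1,\dots,w_T$, orthogonal to $w_0$, with $|w_s^\top w_t|\le1/3$ for $s\ne t$. Indeed, by Hoeffding's inequality, independent normalized sign vectors fail with probability at most $T^2e^{-(d-1)/18}<1$. Set
$$\theta_*=-Sw_0,\qquad x_t=\frac{w_0+w_t}{\sqrt2},\qquad\theta_t=S\,\frac{w_t-w_0}{\sqrt2}.$$
Then $x_t^\top\theta_*=-S/\sqrt2$ and $x_t^\top\theta_t=0$, so $\Delta^{\rm pred}(x_t,\theta_t)\ge1/4$. For $s<t$, we have $x_s^\top\theta_t\in[-2S/3,-S/3]$.

With probability at least $1-Te^{-S/\sqrt2}\ge3/4$, all rewards are zero. On this event, for $\theta\in\{\theta_*,\theta_t\}$,
$$\|\nabla L_t(\theta)\|\le\lambda S+Te^{-S/3}\le\lambda(S+1/2).$$
Since $\mathbf H_t(\theta)\succeq\lambda\mathbf I_d$, both parameters lie in $\mathcal C_t$. Finally, for $s<t$ we have $|x_s^\top\theta_t|\le2S/3\le|x_s^\top\theta_*|$ and $\theta_*\in\mathcal C_s$. Hence $\theta_t\in\mathcal W_t$. ∎

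### C.4. Proof of Proposition 2

For $n\ge4h$, put $\omega=2\sqrt{h/n}$. Play $\omega$ times each basis vector for $n$ rounds, so that $T=dn$. As $n\to\infty$, we have $\Gamma_T\to d\log(1+h/\lambda)$.

The coordinates of the MLE decouple. Consider one coordinate, with true value $\vartheta$, after $k=\lfloor un\rfloor$ of its rounds, where $u\in(0,1)$. The first-order condition shows that its error is
$$\Delta_k=\frac{Z_k-\lambda\vartheta}{\lambda+k\omega^2c_k}.$$
Here $Z_k$ is $\omega$ times the sum of the $k$ centered rewards, and $c_k$ is the average of $\dot\mu$ between $\omega\vartheta$ and $\omega(\vartheta+\Delta_k)$.

By the central limit theorem, $Z_k$ converges in law to $\mathcal N(0,uh)$. Hence $\Delta_k$ is bounded in probability, and $c_k\to1/4$ in probability. The next Kullback–Leibler error, multiplied by $n$, is $(h/2+o_P(1))\Delta_k^2$. By Fatou's lemma, the expected contribution of this coordinate has lower limit at least
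$$\frac h2\int_0^1\frac{\lambda^2\vartheta^2+uh}{(\lambda+uh)^2}\,du=\frac12\Big(\log\Big(1+\frac h\lambda\Big)+\frac h{\lambda+h}(\lambda\vartheta^2-1)\Big).$$
Summing over the coordinates proves the claim. ∎

## Appendix D. Useful lemmas

**Lemma 6.** *The function $\rho$ is even and convex, and $\rho(z)/z^2$ is nonincreasing in $|z|$. Moreover,*
$$\frac{\psi(z)}3\le\frac{z^2}{2+|z|}\le\rho(z)\le\frac{z^2}2,$$
*and for all real $g$ and $z$,*
$$\tfrac12\big(\rho(g+z)+\rho(g-z)\big)-\rho(g)\le\rho(z).\tag{13}$$

*Proof.* We have $\rho''(z)=e^{-|z|}$, so $\rho(z)/z^2=\int_0^1(1-w)e^{-w|z|}dw$. This gives the convexity, the monotonicity and the upper bound. The middle inequality is equivalent to $e^{-z}\ge(2-z)/(2+z)$ for $z\ge0$, which follows from $\tanh(z/2)\le z/2$. The first inequality is immediate.

The left side of (13) equals $\frac12\int_0^{|z|}\int_{g-w}^{g+w}e^{-|y|}\,dy\,dw$. The inner integral is largest at $g=0$, where the expression equals $\rho(z)$. ∎

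The next lemma gathers self-concordance estimates in the spirit of Bach (2010).

**Lemma 7.** *Fix a round $s$. All sums below are over $i\in\mathcal P_s$. For all $\theta,\theta',u\in\mathbb R^d$:*

*(a) Both $\sum v_i(\theta)\rho(x_i^\top(\theta'-\theta))$ and $\sum v_i(\theta)\rho(f_i(\theta')-f_i(\theta))$ are at most $2\,\mathrm{KL}(p_{s,\theta}\|p_{s,\theta'})$.*

*(b) $\sum v_i\,\psi(f_i(\theta_*+u))\le14\big(K_s(u)-2K_s(u/2)\big)$.*

*(c) $K_s(u)\le2\sum v_i\big(\cosh(x_i^\top u)-1\big)$.*

*(d) $|f_i(\theta')-f_i(\theta)|\le2\|\theta'-\theta\|$, and $\boldsymbol\Sigma_s(\theta')\succeq e^{-\|\theta'-\theta\|}\boldsymbol\Sigma_s(\theta)$.*

*Proof.* Let $z_y=\log(p_{s,\theta'}(y)/p_{s,\theta}(y))$, and take expectations under $p_{s,\theta}$. Then $\mathbb Ee^z=1$. For $i=\{y,y'\}$,
$$x_i^\top(\theta'-\theta)=\pm(z_y-z_{y'}),\qquad f_i(\theta')-f_i(\theta)=z_y+z_{y'}.$$
Both $\chi=\rho$ and $\chi=\psi$ satisfy $\chi(z\pm z')\le2\chi(z)+2\chi(z')$. For $\rho$, this follows from convexity and $\rho(2z)\le4\rho(z)$. Consequently,
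$$\sum_{i=\{y,y'\}}v_i(\theta)\,\chi(z_y\pm z_{y'})\le2\,\mathbb E\chi(z).\tag{14}$$

(a) The divergence equals $\mathbb E[e^z-1-z]$, which is at least $\mathbb E\rho(z)$. Apply (14).

(b) Take $\theta=\theta_*$ and $\theta'=\theta_*+u$. Then
$$K_s(u)-2K_s(u/2)=-2\log\mathbb Ee^{z/2}\ge\mathbb E(1-e^{z/2})^2\ge(1-e^{-1/2})^2\,\mathbb E\psi(z)\ge\tfrac17\mathbb E\psi(z).$$
Apply (14).

(c) Let $y,y'$ be independent with law $p_{s,\theta_*}$. By Jensen's inequality,
$$e^{K_s(u)}\le\mathbb Ee^{u^\top(\phi_s(y)-\phi_s(y'))}=1+2\sum v_i\big(\cosh(x_i^\top u)-1\big).$$

(d) Assumption 1 gives $|z_y|\le\|\theta'-\theta\|$, which proves the first statement. It also gives $p_{s,\theta'}\ge e^{-\|\theta'-\theta\|}p_{s,\theta}$. The second statement follows because $\mathrm{Var}(X)=\min_c\mathbb E(X-c)^2$. ∎

We end with the usual elliptical potential lemma (see Abbasi-Yadkori et al., 2011), in matrix form.

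**Lemma 8.** *Let $\mathbf G_1=\lambda\mathbf I_d$ and $\mathbf G_{t+1}=\mathbf G_t+\mathbf A_t$, where $0\preceq\mathbf A_t\preceq\mathbf I_d$. Then*
$$\sum_{t\le T}\operatorname{tr}(\mathbf G_t^{-1}\mathbf A_t)\le(1+1/\lambda)\log\det(\mathbf G_{T+1}/\lambda).$$

*Proof.* Every eigenvalue $z$ of $\mathbf G_t^{-1/2}\mathbf A_t\mathbf G_t^{-1/2}$ lies in $[0,1/\lambda]$, so $z\le(1+1/\lambda)\log(1+z)$. Summing over the eigenvalues bounds the $t$-th term by $(1+1/\lambda)\log(\det\mathbf G_{t+1}/\det\mathbf G_t)$. These bounds telescope. ∎
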